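\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[numbers,square]{natbib}

\newcommand{\innp}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Alternating Linear Minimization with a fixed schedule:\\
when do the iterates converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating linear minimization algorithm of Braun, Pokutta and Weismantel
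replaces each of von Neumann's alternating projections by one Frank--Wolfe step.
It keeps the $O(1/T)$ rate for the squared distance between the two iterates. We
ask how many steps are needed to keep the convergence of the iterates too. Let
the $j$-th projection be replaced by $k_j$ warm-started short steps, where
$k_1\le k_2\le\dotsb$ are fixed in advance. We prove that the iterates converge
weakly for all intersecting bounded closed convex sets in Hilbert space if and
only if $\sum_j k_j^{-1/2}<\infty$. Thus even $j^2$ steps are too few, and the
best rate of such a schedule with guaranteed convergence is $T^{-1/3}$ in the
number $T$ of oracle calls, up to a logarithmic factor. Already in $\RR^3$, no
fixed schedule of short steps has both convergent iterates and the $O(1/T)$
rate, while an adaptive schedule has both in every Hilbert space. Our examples do
not depend on how the oracles break ties.
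\end{abstract}

\section{Introduction}

We consider two intersecting convex sets $P$ and $Q$, and algorithms that produce
pairs $x_t\in P$, $y_t\in Q$ in search of a common point. Alternating projections
come with two guarantees. The first is a \emph{rate}: the squared distance
$\norm{x_t-y_t}^2$ is $O(1/t)$, independently of the dimension. The second is
\emph{convergence}: the iterates tend to a single point of $P\cap Q$, weakly if
the dimension is infinite \citep{vN49,Bregman65}.

\citet{BPW} prove both guarantees in $\RR^n$ and then show that the first one
survives when the sets are accessible only through linear minimization oracles
(LMOs). Their \emph{Alternating Linear Minimizations} algorithm (ALM), a case of
the cyclic block method of \citet{BPS15}, makes a single Frank--Wolfe step in
place of each projection. They prove no convergence of its iterates. For
polytopes, they obtain a common point by linear programming. They also compare
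ALM with the obvious alternative of imitating each projection by a growing number
of Frank--Wolfe steps, whose rate they estimate as $O(1/\sqrt T)$ in the number
$T$ of LMO calls \citep[Remark~4.2]{BPW}. This raises a question:
\begin{quote}
How many Frank--Wolfe steps per projection are needed to recover the second
guarantee, and how much of the first one is then left?
\end{quote}

The closest negative result is due to \citet{BCP}, who construct smooth convex
functions in the plane on which the iterates of the Frank--Wolfe algorithm do not
converge. Their examples have one block and a specially built objective, so the
number of steps per projection plays no role there. On the positive side, inexact
projections are known to converge if their errors are summable
\citep{Combettes01}, and \citet{DFP} prove convergence when each Frank--Wolfe
subroutine runs until a relative error test holds. \citet{BHPW} give rates in
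function value for flexible orders of the blocks. We know of no earlier lower
bound on the number of steps per projection. Such a bound does not follow from
examples with arbitrary errors, because the errors of a warm-started descent
method are far from arbitrary.

\subsubsection*{Contribution}

A \emph{schedule} is a sequence $k_1,k_2,\dotsc$ of positive integers, where
$k_j$ is the number of warm-started short steps that replace the $j$-th
projection. ALM with the short step rule is the schedule $k_j=1$. All our results
concern this step rule. We call a schedule \emph{safe} if the iterates converge
weakly to a common point for all intersecting bounded closed convex sets in
Hilbert space.

\paragraph{A sharp threshold}
A nondecreasing schedule is safe if and only if $\sum_j k_j^{-1/2}<\infty$
(Corollary~\ref{cor:threshold}). Sufficiency is the standard summable error
argument, and our main result is necessity (Theorem~\ref{thm:main}). The same
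condition decides whether, for polytopes of all dimensions, the movement of the
iterates along the intersection has a dimension-free bound.

\paragraph{The price in oracle calls}
Every safe nondecreasing schedule has worst-case squared distance
$\omega(T^{-1/3})$, and there is one with $O(T^{-1/3}\ln T)$
(Corollary~\ref{cor:rates}).

\paragraph{Three dimensions}
If $\sum_j 1/(k_1+\dots+k_j)=\infty$, then the iterates can diverge for two
compact convex sets in $\RR^3$ (Theorem~\ref{thm:three}). This covers ALM and
every bounded schedule. It implies that no schedule, monotone or not, has both
guarantees in $\RR^3$.

\paragraph{Adaptive variant}
The loss comes from fixing the schedule in advance. If one changes sets by a
relative error test of the kind used in \citet{DFP}, then the iterates converge
weakly and the squared distance is $O(1/T)$, counting all LMO calls
(Proposition~\ref{prop:adaptive}).

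\subsubsection*{Outline}
Section~\ref{sec:schedule} states the algorithm and proves the sufficient
condition. Section~\ref{sec:lower} contains the two constructions.
Section~\ref{sec:price} derives the threshold and the rates, and treats the
adaptive variant.

\subsubsection*{Preliminaries}

An \emph{instance} consists of bounded closed convex subsets $P,Q$ of a real
Hilbert space with $P\cap Q\neq\emptyset$, and of points $x_0\in P$, $y_0\in Q$.
Let $D$ be the larger of the two diameters, and let $\Pi_C$ be the projection
onto $C$. In $\RR^n$ the sets are compact, and weak convergence is ordinary
convergence.

A \emph{step on $x$} makes one LMO call and one update:
\begin{equation}\label{eq:step}
 u\in\argmin_{v\in P}\innp{x-y}{v},\qquad
 x\gets x+\gamma(u-x),\qquad
 \gamma=\min\Bigl\{\frac{\innp{x-y}{x-u}}{\norm{x-u}^2},1\Bigr\},
\end{equation}
with no move if $u=x$. We call $x-y$ the \emph{query} and $u$ the \emph{answer}.
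A step on $y$ is defined symmetrically. The step moves $x$ to the point of
$[x,u]$ nearest to $y$, so $\norm{x-y}$ never increases. An interior point $x'$
of this segment is the result of the step exactly when $x'-y\perp u-x$.

We use two known facts. The first is the Frank--Wolfe rate
\citep[Theorem~1]{Jaggi13}, whose proof needs no compactness: after $k\ge1$
consecutive steps on $x$,
\begin{equation}\label{eq:fw}
 \norm{x-y}^2\le\dist(y,P)^2+\frac{4D^2}{k+2}.
\end{equation}
The second is Opial's lemma \citep[Lemma~2.47]{BC17}. If $\norm{w_j-c}$ converges
for every $c$ in a nonempty set $C$, and all weak sequential cluster points of
$w_j$ lie in $C$, then $w_j$ converges weakly to a point of $C$.

\section{Alternating projections with a fixed schedule}\label{sec:schedule}

\begin{algorithm}[H]
\caption{ALM with schedule $k_1,k_2,\dotsc$}\label{alg:fixed}
\begin{algorithmic}[1]
\Require Points $x=x_0\in P$, $y=y_0\in Q$, LMOs for $P$ and $Q$
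\For{phase $j=1,2,\dotsc$}
  \If{$j$ is odd} make $k_j$ steps on $x$ and put $w_j\gets x$
  \Else{} make $k_j$ steps on $y$ and put $w_j\gets y$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We write $x_t,y_t$ for the iterates after $t$ LMO calls, and put
$T_j=k_1+\dots+k_j$. With $w_{-1}=x_0$ and $w_0=y_0$, phase $j$ moves one iterate
from $w_{j-2}$ to $w_j$, while the other rests at $w_{j-1}$. The distances
$d_j=\norm{w_j-w_{j-1}}$ are nonincreasing.

The following is the usual quasi-Fej\'er argument, see \citet{Combettes01}. We
include it for the explicit bounds.

\begin{proposition}[Sufficient condition]\label{prop:suff}
If $S=\sum_j k_j^{-1/2}$ is finite, then the schedule is safe. Moreover, on every
instance $d_j^2\le(1+8S)D^2/j$, and for all $c,c'\in P\cap Q$,
\begin{equation}\label{eq:variation}
 \sum_{j\ge1}\bigl|\innp{c-c'}{w_j-w_{j-1}}\bigr|\le(1+16S)D^2 .
\end{equation}
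\end{proposition}
\begin{proof}
Let $p$ be the projection of $w_{j-1}$ onto the set used in phase $j$, and let
$\eta=2D/\sqrt{k_j}$. Every point $v$ of this set satisfies
\[
 \norm{v-p}^2\le\norm{v-w_{j-1}}^2-\norm{p-w_{j-1}}^2 .
\]
By \eqref{eq:fw} we have $d_j^2\le\norm{p-w_{j-1}}^2+\eta^2$, so $v=w_j$ gives
$\norm{w_j-p}\le\eta$. Hence $\norm{w_j-c}^2\le\norm{p-c}^2+2D\eta$ for
$c\in P\cap Q$. Taking $v=c$ now gives
\[
 \norm{w_j-c}^2+d_j^2\le\norm{w_{j-1}-c}^2+2D\eta+\eta^2
 \le\norm{w_{j-1}-c}^2+8D^2k_j^{-1/2}.
\]
Summing yields $\sum_j d_j^2\le(1+8S)D^2$, and the bound on $d_j$ follows by
monotonicity. The sequence $\norm{w_j-c}^2$ lies in $[0,D^2]$ and its increases
sum to at most $8SD^2$. So it converges and has total variation at most
$(1+16S)D^2$. This proves \eqref{eq:variation}, since $2\innp{c-c'}{w}$ and
$\norm{w-c'}^2-\norm{w-c}^2$ differ by a constant.

As $d_j\to0$ and both sets are weakly closed, all weak sequential cluster points
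of $w_j$ lie in $P\cap Q$. By Opial's lemma $w_j$ converges weakly. During phase
$j$ both iterates are within $d_{j-1}$ of $w_{j-1}$, so they have the same weak
limit.
\end{proof}

\section{Schedules with divergent iterates}\label{sec:lower}

Proposition~\ref{prop:suff} assumes that every phase ends with an error of order
$k_j^{-1/2}$ and that these errors add up. We show that this can happen.

As \citet{BCP} stress, divergence caused by the oracle's choice among several
minimizers says little about the algorithm. We therefore begin with a lemma that
removes such choices without changing any step size.

Fix a schedule and a unit vector $e$ in a Hilbert space $\HH$. A \emph{formal
run} consists of points $x_t,y_t,u_t\in\HH$ and numbers $\gamma_t\in(0,1)$ such
that, if the schedule makes call $t$ a step on $x$, then
\[
 x_t=x_{t-1}+\gamma_t(u_t-x_{t-1}),\qquad y_t=y_{t-1},\qquad
 x_t-y_t\perp u_t-x_{t-1},
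\]
and symmetrically for steps on $y$. Let $A$ consist of $x_0$, $\pm e$ and the
answers $u_t$ of all steps on $x$. Define $B$ in the same way for $y$. A step on
$x$ is \emph{valid} if $u_t$ minimizes $\innp{x_{t-1}-y_{t-1}}{\cdot}$ over $A$,
and symmetrically for steps on $y$.

\begin{lemma}[Removing ties]\label{lem:ties}
Suppose that $A$ and $B$ are bounded and that all but finitely many steps are
valid. Then there is an instance in $\HH\oplus\ell^2\oplus\ell^2$ with
$\pm e\in P\cap Q$, on which every LMO call of Algorithm~\ref{alg:fixed} has a
unique answer and the iterates have $\HH$-components $x_t,y_t$.
\end{lemma}
\begin{proof}
Number the steps on $x$ by $i=1,2,\dotsc$, and write $u_i,\gamma_i$ for their
answers and step sizes. Choose numbers $0<\alpha_i\le\gamma_i$ inductively, so
small that
\[
 \frac{\alpha_{i+1}^2}{\gamma_{i+1}}\le\frac{\beta_i}{4},\qquad\text{where}\quad
 \beta_i=\frac{1-\gamma_i}{\gamma_i}\,\alpha_i^2 .
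\]
Then $\beta_{i+1}\le\beta_i/4$ and $\sum_{l>i}\alpha_l^2\le\beta_i/3$. Let
$h_1,h_2,\dotsc$ be the standard basis of the first copy of $\ell^2$, and put
\[
 \tilde x_i=\sum_{l\ge i}\alpha_l h_l,\qquad
 \tilde u_i=\tilde x_i-\frac{\alpha_i}{\gamma_i}h_i .
\]
Give $x_0$ the extra component $\tilde x_1$, give $u_i$ the extra component
$\tilde u_i$, and leave $\pm e$ unchanged. Let $P$ be the closed convex hull of
these points, which is bounded. Construct $Q$ in the same way in the second copy
of $\ell^2$. Neither copy affects the steps of the other set.

A step of size $\gamma_i$ takes $\tilde x_i$ to $\tilde x_{i+1}$, and
$\tilde x_{i+1}\perp\tilde u_i-\tilde x_i$. So $\gamma_i$ is still the short step
towards the lifted point $u_i$. Further,
\[
 \innp{\tilde x_i}{\tilde u_l}=
 \begin{cases}
  \norm{\tilde x_i}^2 & \text{if } l<i,\\
  \norm{\tilde x_{l+1}}^2-\beta_l & \text{if } l\ge i.
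 \end{cases}
\]
This is at most $-2\beta_i/3$ for $l=i$, and at least $-\beta_i/4$ for $l\ne i$.
The extra components of $x_0$ and $\pm e$ contribute nonnegative values. Thus in
step $i$ the extra components favor $u_i$ over every other generator by at least
$\beta_i/3$.

Finally, multiply all $\alpha_i$ by one large constant, so that this margin also
outweighs the violation in each of the finitely many invalid steps. In every step
the intended answer now beats all other generators by a fixed positive amount.
Hence it is the unique minimizer over their closed convex hull.
\end{proof}

\begin{theorem}[Divergence in Hilbert space]\label{thm:main}
Suppose that $k_j\ge3$ for all large $j$, and that
\begin{equation}\label{eq:hyp}
 \sum_{j\ge1}\sqrt{j/T_j}=\infty .
\end{equation}
Then there are an instance in $\ell^2$ and a unit vector $e$ with
$\pm e\in P\cap Q$, such that every LMO call of Algorithm~\ref{alg:fixed} has a
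unique answer and neither $\innp{e}{x_t}$ nor $\innp{e}{y_t}$ converges.
\end{theorem}

Here is the idea. In the background we run exact alternating projections between
two subspaces, along a path of infinite length. The first two steps of a phase
carry out the next projection, and leave an error proportional to the length of
that move. The following steps reduce the error only slowly. The last step turns
what remains into a shift along $e$, which the other iterate copies in the next
phase.

Two ingredients are standard. The subspaces are of the type that makes
alternating projections slow \citep{BDH09}, and the slow steps are those of the
simplex lower bound for linear minimization \citep{Jaggi13,Lan13}.

\begin{proof}
By Lemma~\ref{lem:ties} it suffices to construct a suitable formal run. We may
assume $k_j\ge3$ for all $j$. Indeed, dropping an even number of initial phases
preserves \eqref{eq:hyp}. These phases can be put back as steps with
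$\gamma_t=1/2$ whose answer is the moving point itself, and the lemma allows
finitely many invalid steps. Put $\sigma=10^{-3}$.

\emph{The background path.}
For $m\ge1$ let $I_m=\{j: 2^{m-1}\le j<2^m\}$ and $c_m=(8^m/T_{2^m})^{1/2}$. The
terms of \eqref{eq:hyp} with $j\in I_{m+1}$ sum to at most $\sqrt2\,c_m$, so
$\sum_m c_m=\infty$. Choose
\[
 0<\rho_m\le c_m\qquad\text{with}\qquad
 \sum_m\rho_m=\infty,\qquad \sum_m\rho_m^2\le\sigma^2/4 .
\]
For example, take $\rho_m=\sigma c_m'/(2B_m)$, where $c_m'=\min\{c_m,1\}$ and
$B_m=1+c_1'+\dots+c_m'$. The first series diverges by the Abel--Dini theorem,
and $(c_m'/B_m)^2\le 1/B_{m-1}-1/B_m$.

Let $\mathcal E$ be the orthogonal sum of countably many planes. In the $m$-th
plane take unit vectors $p_m,q_m$ at an acute angle $\theta_m$ with
$\sin^2\theta_m=2^{-m}$. Let $U$ and $V$ be the closed spans of the $p_m$ and of
the $q_m$. Put $z_{-1}=\sum_m\rho_m p_m$, and let $z_j=\Pi_V(z_{j-1})$ for even
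$j$ and $z_j=\Pi_U(z_{j-1})$ for odd $j$. Then $\norm{z_j}\le\sigma/2$, and the
component of $z_j-z_{j-2}$ in plane $m$ has length
$\rho_m2^{-m}\cos^{j-1}\theta_m$. For $1\le j\le2^m+1$ we have
$\cos^{j-1}\theta_m\ge(1-2^{-m})^{2^m}\ge1/4$. So, defining
$\lambda_j=\rho_m2^{-m-2}$ for $j\in I_m$, we get
\begin{equation}\label{eq:path}
 \norm{z_j-z_{j-2}}\ge\lambda_j\qquad\text{and}\qquad
 \norm{z_{j+2}-z_j}\ge\lambda_j .
\end{equation}

\emph{The shifts.}
Let $\varepsilon_j=\min\{\lambda_j/8,\,(2k_j)^{-1/2}\}$, which is at most
$\sigma/128$. By Markov's inequality, at least half of the $j\in I_m$ satisfy
\[
 k_j\le 4T_{2^m}/2^m=4^{m+1}/c_m^2\le\lambda_j^{-2},
\]
and for these $\varepsilon_j=\lambda_j/8$. Hence
$\sum_{j\in I_m}\varepsilon_j\ge\rho_m/128$, and so $\sum_j\varepsilon_j=\infty$.

The $e$-coordinate of $w_j$ will be $s_j$, where $s_{-1}=s_0=0$ and
\begin{equation}\label{eq:shift}
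 \varepsilon_j/2\le\tau_j(s_j-s_{j-1})\le\varepsilon_j
\end{equation}
for a sign $\tau_j$. We start with $\tau_1=1$, and reverse the sign after phase
$j$ whenever $\tau_js_j\ge\sigma/4$. Then $|s_j|\le\sigma/2$, and $s_j$ is
infinitely often at least $\sigma/4$ and infinitely often at most $-\sigma/4$.
Since $|s_j-s_{j-1}|\le\sigma/128$, neither its odd nor its even subsequence
converges. It remains to realize \eqref{eq:shift} by valid steps.

\emph{The invariant.}
Let $\HH=\mathcal E\oplus\RR e\oplus\mathcal F\oplus\mathcal G$. Here
$\mathcal F$ has an orthonormal basis $f_j$ indexed by the phases, and
$\mathcal G$ has an orthonormal basis $g_t$ indexed by the calls. We start at
$x_0=z_{-1}$ and $y_0=z_0$, with $\xi_{-1}=\xi_0=0$, and maintain for $j\ge1$
\begin{equation}\label{eq:inv}
 w_j=z_j+s_je+\xi_j,\qquad\norm{\xi_j}\le\lambda_j .
\end{equation}
The vector $\xi_j$ is a nonnegative combination of those $g_t$ that belong to
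steps already made on the same iterate as in phase $j$.

We describe an odd phase $j$. Even phases are the same with $V,y,B$ in place of
$U,x,A$. Put $L=U\oplus\RR e$. Every point $v\in A$, whenever it is created, will
have the form $v=v_L+v_F+v_G$ with the following properties:
\begin{enumerate}
\item[(a)] $v_L\in L$ and $\norm{v_L}\le1$;
\item[(b)] $v_G$ is a nonnegative combination of the $g_t$ of steps on $x$;
\item[(c)] $v_F=0$, unless $v$ is the first or second answer of a phase $i$. In
that case $v_F$ is a positive or negative multiple of $f_i$, respectively.
\end{enumerate}
The points $x_0$ and $\pm e$ have this form. We check validity from (a)--(c)
alone, so the check covers earlier and later answers alike.

At the start of the phase $x=a+\xi$, where $a=z_{j-2}+s_{j-2}e$ and
$\xi=\xi_{j-2}$. Let $b=z_j+s_{j-1}e$. The vector $y-b=z_{j-1}-z_j+\xi_{j-1}$ is
orthogonal to $A$. So throughout the phase we may replace $y$ by $b$, both in the
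queries and in the step sizes. Put $r=b-a$ and $\hat r=r/\norm r$. By
\eqref{eq:path} and \eqref{eq:inv},
\[
 \norm a,\norm b\le\sigma,\qquad
 \max\{\lambda_j,\norm\xi\}\le\norm r\le2\sigma .
\]
Below, $g$ always denotes the basis vector of the current call. It is orthogonal
to the current iterates.

\emph{The first step.}
The answer is $u=\hat r+(f_j+g)/5$. For $v\in A$,
\[
 \innp{x-b}{v}=-\innp{r}{v_L}+\innp{\xi}{v_G}\ge-\norm r ,
\]
with equality for $v=u$, so the step is valid. Its size is
\[
 \gamma=\frac{\norm r-\innp ra+\norm\xi^2}{\norm{\hat r-a}^2+2/25+\norm\xi^2}.
\]
The numerator lies between $0.999\norm r$ and $1.003\norm r$, and the denominator
between $1.078$ and $1.083$. Hence $\gamma\le\norm r\le1.09\gamma$, and in
particular $0<\gamma<1$. The new point is
\[
 x'=b-r'+\frac\gamma5 f_j+\xi',\qquad
 r'=(\norm r-\gamma)\hat r+\gamma a,\qquad
 \xi'=(1-\gamma)\xi+\frac\gamma5 g ,
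\]
and we have
\begin{equation}\label{eq:first}
 \norm{r'}\le\frac{\gamma}{10},\qquad
 \frac{\norm r^2}{30}\le\norm{\xi'}^2\le2\norm r^2\le\frac{\gamma}{100}.
\end{equation}

\emph{The second step.}
The answer is
\[
 u'=b+\xi'+\frac8\gamma\Bigl(r'-\frac\gamma5f_j\Bigr).
\]
It satisfies (a), because $\norm{u'_L}\le\sigma+8/10$. Every other $v\in A$ has
$\innp{f_j}{v}\ge0$, and therefore $\innp{x'-b}{v}\ge-\norm{r'}\ge-\gamma/10$.
On the other hand, by \eqref{eq:first},
\[
 \innp{x'-b}{u'}\le\norm{r'}-\frac{8\gamma}{25}+\norm{\xi'}^2<-\frac\gamma{10}.
\]
So the step is valid. The point $b+\xi'$ lies strictly between $x'$ and $u'$, and
$\xi'\perp u'-x'$. Thus the step leads exactly to $b+\xi'$.

\emph{The next $k_j-3$ steps.}
The current point has the form $b+\zeta$, where $\zeta\neq0$ is a nonnegative
combination of the $g_t$. Then $\innp{\zeta}{v}\ge0$ for all $v\in A$, so the
answer $b+g$ is valid. The step has size $\norm\zeta^2/(1+\norm\zeta^2)$. It
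preserves the form of the point and increases $\norm\zeta^{-2}$ by exactly $1$.
After these steps, by \eqref{eq:first},
\[
 \norm\zeta^{-2}\le\frac{30}{\lambda_j^2}+k_j
 \le\Bigl(\frac{30}{64}+\frac12\Bigr)\varepsilon_j^{-2}\le\varepsilon_j^{-2}.
\]

\emph{The last step.}
The answer $b+\tau_j\varepsilon_je$ is valid for the same reason. The step has
size $\bar\gamma=\norm\zeta^2/(\norm\zeta^2+\varepsilon_j^2)\in[1/2,1)$ and leads
to
\[
 w_j=z_j+(s_{j-1}+\tau_j\bar\gamma\varepsilon_j)\,e+(1-\bar\gamma)\zeta .
\]
This gives \eqref{eq:shift}. It also gives \eqref{eq:inv}, since
$(1-\bar\gamma)\norm\zeta\le\varepsilon_j/2\le\lambda_j$.

All answers satisfy (a)--(c) and have norm at most $2$, and all step sizes lie in
$(0,1)$. Lemma~\ref{lem:ties} now gives the instance, in a separable Hilbert
space, which we identify with $\ell^2$.
\end{proof}

\subsection{Three dimensions}

The background path needs infinitely many dimensions. In $\RR^3$ we obtain
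smaller shifts, of order $1/T_j$, but for phases of any length. The starting
point is a planar example with ties, similar to the one mentioned in the
introduction of \citet{BCP}. We use the third dimension to remove the ties.

\begin{theorem}[Divergence in $\RR^3$]\label{thm:three}
Suppose that $\sum_j1/T_j=\infty$. Then there is an instance in $\RR^3$, with $Q$
a segment contained in $P$, on which neither $x_t$ nor $y_t$ converges. Every LMO
call either has a unique answer or gives no move for any answer.
\end{theorem}
\begin{proof}
Write points as pairs in $\RR\times\RR^2$. Let $Q=[-1,1]\times\{0\}$, $y_0=0$ and
$x_0=(0,p_1)$ with $\norm{p_1}=1/10$. Before the $i$-th step on $x$ we will have
\begin{equation}\label{eq:state}
 y=(s,0),\quad x=(s+\delta,p_i),\quad
 |s|\le0.51,\quad |\delta|\le h,\quad 0<h:=\norm{p_i}^2\le1/100 .
\end{equation}
The answer will be $u_i=(2\tau,q_i)$ with a tiny vector $q_i$ and a sign $\tau$.
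This sign is opposite to that of $\delta$, and is ours to choose if $\delta=0$.

\emph{One step.}
First let $q_i=0$. With $R=|2\tau-s-\delta|\in[1.48,2.52]$, the step size is
$\gamma=(|\delta|R+h)/(R^2+h)\in(0,2h)$. The new values satisfy
$h'=(1-\gamma)^2h$ and, by orthogonality, $\tau\delta'(1-\gamma)R=h'$. Therefore
\begin{equation}\label{eq:strict}
 h'/3<\tau\delta'<h',\qquad 0<h'<h,\qquad 1/h'<1/h+5 .
\end{equation}
These inequalities are strict, so they persist for all sufficiently small $q_i$.

Let $n_i=p_i/\norm{p_i}$, and let $m_i$ be $n_i$ rotated counterclockwise by a
right angle. Put $q_i=\eta_im_i-\eta_i^3n_i$ with $\eta_i>0$. Then
$p_{i+1}=(1-\gamma)p_i+\gamma q_i$ is rotated counterclockwise from $p_i$ by an
angle $\phi_i$, which has exact order $\eta_i$ as $\eta_i\to0$. So we can choose
$\eta_i<1$ small enough that \eqref{eq:strict} holds and
\[
 \tan\phi_i>\eta_i^2,\qquad \phi_i<2^{-i},\qquad
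 \norm{q_i}\le\eta_l^3/2\quad\text{for all } l<i .
\]

\emph{The set $P$.}
Let $P$ be the closed convex hull of $x_0$, $(\pm2,0)$ and all $u_i$. It is
compact and contains $Q$. Consider the query $(\delta,p_i)$ of step $i$. Its
first coordinate favors no generator over $u_i$. For the other coordinates, we
have $\innp{n_i}{q_i}=-\eta_i^3$, and $\innp{n_i}{q_l}\ge-\eta_i^3/2$ for $l>i$.
For $l<i$, the angle $\Phi$ from $n_l$ to $n_i$ lies in $[\phi_l,1]$, so
\[
 \innp{n_i}{q_l}=\eta_l(\sin\Phi-\eta_l^2\cos\Phi)>0 .
\]
Also $\innp{n_i}{p_1}>0$. Thus $u_i$ beats all other generators by a fixed
margin, and is the unique answer.

\emph{The phases.}
An odd phase ends with $\delta\ne0$. In the following even phase the first answer
is an endpoint of $Q$, and is unique. This step moves $y$ to $(s+\delta,0)$.
After it $x-y\perp Q$, so the other steps of the phase do nothing. Hence every
odd phase starts with $\delta=0$, and we may choose its first sign $\tau$.

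By \eqref{eq:strict} the signs alternate within the phase. Knowing $k_j$, we can
therefore prescribe the sign of $\delta$ at the end of phase $j$. Again by
\eqref{eq:strict}, at that time
\[
 \frac1{300+15T_j}\le|\delta|\le\frac1{100}.
\]
The lower bounds have a divergent sum over odd $j$. So we can move $s$ upwards
until $s\ge1/2$, then downwards until $s\le-1/2$, and so on forever. This
preserves \eqref{eq:state}, and neither $x_t$ nor $y_t$ converges.
\end{proof}

\section{The price of convergence}\label{sec:price}

We now combine the upper and lower bounds.

\begin{corollary}[Threshold]\label{cor:threshold}
For a nondecreasing schedule the following are equivalent.
\begin{enumerate}
\item The series $\sum_jk_j^{-1/2}$ converges.
\item The schedule is safe.
\item There is a constant $K$ such that
$\sum_j|\innp{c-c'}{w_j-w_{j-1}}|\le KD^2$ for every instance consisting of two
polytopes, in any dimension, and all $c,c'\in P\cap Q$.
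\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:suff}, the first statement implies the other two.
Suppose that the series diverges. If the schedule is bounded, then
Theorem~\ref{thm:three} applies. Otherwise $k_j\ge3$ for large $j$, and
$T_j/j\le k_j$ gives \eqref{eq:hyp}, so Theorem~\ref{thm:main} applies. In both
cases the schedule is not safe.

In both examples there is a unit vector $e$ with $\pm e\in P\cap Q$ and
$\sum_j|\innp{e}{w_j-w_{j-1}}|=\infty$. Replace each set by the convex hull of
$\pm e$, its starting point, and its answers in the first $N$ phases. This gives
two polytopes, of no larger diameter, on which the first $N$ phases are
unchanged. Letting $N\to\infty$ refutes the third statement.
\end{proof}

For a given schedule, let $E(T)$ be the supremum of $\norm{x_T-y_T}^2/D^2$ over
all instances with $D>0$ and all admissible answers.

\begin{corollary}[Rates]\label{cor:rates}\leavevmode
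\begin{enumerate}
\item If a safe schedule is nondecreasing, or has $k_j\ge3$ for all large $j$,
then $T^{1/3}E(T)\to\infty$.
\item The schedule $k_j=\lceil j^2\ln^3(j+1)\rceil$ is safe and has
$E(T)=O(T^{-1/3}\ln T)$.
\item If an arbitrary schedule gives convergent iterates on all instances in
$\RR^3$, then $E(T)$ is not $O(T^{-1}\ln T)$.
\end{enumerate}
The two lower bounds on $E(T)$ are witnessed by pairs of segments in the plane.
\end{corollary}
\begin{proof}
Let call $T$ belong to phase $N$. Take unit vectors $p,q$ at an acute angle
$\theta$ with $\sin^2\theta=1/(N+1)$. Let $P=[0,p]$, $Q=[0,q]$, $x_0=p$ and
$y_0=\Pi_Q(p)$. The first step of every phase is an exact projection, so
$d_j=\cos^j\theta\sin\theta$ and
\begin{equation}\label{eq:segments}
 E(T)\ge d_N^2\ge\frac1{3(N+1)}.
\end{equation}

For the first claim, a safe nondecreasing schedule is unbounded by
Corollary~\ref{cor:threshold}, so in either case $k_j\ge3$ for large $j$. By
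Theorem~\ref{thm:main} the series in \eqref{eq:hyp} converges. Its terms with
index in $[j/2,j]$ sum to at least a constant times $(j^3/T_j)^{1/2}$, so
$T_j/j^3\to\infty$. Since $T>T_{N-1}$, we get $N=o(T^{1/3})$, and
\eqref{eq:segments} proves the claim.

For the second claim, $T\le T_N=O(N^3\ln^3(N+1))$ gives
$N=\Omega(T^{1/3}/\ln T)$. Now apply Proposition~\ref{prop:suff} to $d_{N-1}$.

For the third claim, $E(T)=O(T^{-1}\ln T)$ and \eqref{eq:segments} would give
$T_j=O(j\ln j)$. Then $\sum_j1/T_j=\infty$, contradicting
Theorem~\ref{thm:three}.
\end{proof}

\begin{remark}[Comparison with the simulation of projections]
The estimate of \citet[Remark~4.2]{BPW} spends about $j$ calls on the $j$-th
projection. With short steps, such a schedule is not safe. Neither is $k_j=j^2$,
nor $k_j=\lceil j^2\ln^2(j+1)\rceil$, whereas every higher power of the logarithm
is safe. This contradicts none of their bounds, which concern distances and not
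the convergence of the iterates.
\end{remark}

\subsection{Adaptive variant}

Both constructions use advance knowledge of the step at which a phase will end.
Algorithm~\ref{alg:adaptive} withholds this knowledge. Its test is a relative
error criterion of the kind for which \citet{DFP} prove convergence in $\RR^n$.
We add the count of LMO calls.

\begin{algorithm}[H]
\caption{ALM with adaptive switching}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require Points $x=x_0\in P$, $y=y_0\in Q$, LMOs for $P$ and $Q$
\While{$x\ne y$}
  \State $u\gets\argmin_{v\in P}\innp{x-y}{v}$
  \If{$\innp{x-y}{x-u}>\norm{x-y}^2/4$} update $x$ as in \eqref{eq:step}
  \Else{} end the phase and exchange the roles of $(x,P)$ and $(y,Q)$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Adaptive variant]\label{prop:adaptive}
On every instance, Algorithm~\ref{alg:adaptive} satisfies
$\norm{x_T-y_T}^2\le32D^2/(T+7)$ after $T$ LMO calls. It either stops at a point
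of $P\cap Q$, or both iterates converge weakly to the same point of $P\cap Q$.
\end{proposition}
\begin{proof}
Let $d=\norm{x-y}\le2D$, and call $G=\innp{x-y}{x-u}$ the gap of $x$. For
$c\in P\cap Q$, the gaps of $x$ and $y$ sum to at least
\[
 \innp{x-y}{x-c}+\innp{y-x}{y-c}=d^2 .
\]
So the call following a switch leads to an update, and $T$ calls contain at least
$(T-1)/2$ updates. An update decreases $d^2$ by at least
$\min\{G,G^2/D^2\}\ge d^4/(16D^2)$, and thus increases $d^{-2}$ by at least
$1/(16D^2)$. Initially $d^{-2}\ge4/(16D^2)$, which proves the rate.

Suppose that the algorithm does not stop. If some phase never ends, then the
moving iterate converges to the resting one. Otherwise, at the end of phase $j$
the test gives $\innp{w_j-w_{j-1}}{w_j-c}\le d_j^2/4$, that is,
\[
 \norm{w_j-c}^2\le\norm{w_{j-1}-c}^2-d_j^2/2 .
\]
Opial's lemma now applies as in Proposition~\ref{prop:suff}.
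\end{proof}

Our sharp threshold is a dimension-free statement, and the sets in
Theorem~\ref{thm:main} are not compact. In a fixed dimension $n\ge3$ we show that
$\sum_j1/T_j<\infty$ is necessary for convergence and that
$\sum_jk_j^{-1/2}<\infty$ is sufficient. We do not determine the exact threshold
there. We also leave open the thresholds for other step-size rules.

\end{document}
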